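\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbb}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\x}{\bbb{x}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\noi}{\noindent}

\title{Sparsity Constrained Minimization on Planar and Minor-Free Graphs\\ via Logarithmic Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing total variation under a hard sparsity constraint is a model for impulse noise removal, for segmentation with a prescribed area, and for graph bisection. We give a polynomial time approximation scheme for this problem that satisfies the constraint exactly. It applies to any fixed number of labels, to arbitrary edge weights, and to all graphs that exclude a fixed minor, in particular to planar graphs. One special case is an approximation scheme for minimum bisection in planar graphs, where the best earlier ratio known to us is $O(\log n)$. The scheme rests on a structural theorem. Every such weighted graph has a short list of surrogates of treewidth $O(\eps^{-1}\log n)$ that never underestimate the total variation of a signal and, on average, overestimate it by a factor of at most $1+\eps$. The same proof embeds minor-free metrics into random graphs of treewidth $O(\eps^{-1}\log n)$ with expected distortion $1+\eps$. This improves the bound $O(\eps^{-1}\log^3 n)$ for planar graphs and has the optimal dependence on $n$.

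\vspace{3pt}
\noi\textbf{Keywords:} Sparsity Constrained Optimization, Total Variation, Minimum Bisection, Approximation Scheme, Treewidth
\end{abstract}

\section{Introduction}

We study the following sparsity constrained problem on a graph $G=(V,E)$ with $n\ge2$ vertices and edge weights $w_{uv}>0$:
\begin{equation}\label{eq:main}
\min_{\x\in\La^V}~F(\x)\triangleq\sum_{v\in V}f_v(\x_v)+\TV_G(\x),\quad s.t.~\|\x-\bbb b\|_0\le k,
\end{equation}
where $\TV_G(\x)\triangleq\sum_{uv\in E}w_{uv}\dist(\x_u,\x_v)$. Here $(\La,\dist)$ is a metric space of $q\ge2$ labels, the functions $f_v\ge0$ are arbitrary, $\bbb b\in\La^V$, $k\in\{0,\dots,n\}$, and $\|\x-\bbb b\|_0$ counts the vertices with $\x_v\ne\bbb b_v$. The constraint may also be the equality $\|\x-\bbb b\|_0=k$. We assume that $G$ has no $K_h$ minor, for a fixed $h$. Planar graphs satisfy this with $h=5$. They include four-neighbour pixel grids with contrast dependent weights.

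\citet{yuan2016} proposed two continuous methods for minimizing a convex function under a constraint $\|\bbb{Ax}\|_0\le k$. Their aim was to obtain a low objective value while keeping exact control of the sparsity, which regularized formulations do not offer. Eq (\ref{eq:main}) contains their anisotropic impulse noise model and their binary Markov random field (MRF) model. Their analysis concerns KKT points, and the global quality of the output is assessed by experiment. This leaves open whether an efficient method can respect the constraint and provably come close to the global minimum.

The question is already difficult for two labels. With $\La=\{0,1\}$, $f_v=0$, $\bbb b=\bbb0$ and $\|\x\|_0=\lfloor n/2\rfloor$, Eq (\ref{eq:main}) is the minimum bisection problem. To our knowledge no constant factor approximation was available for it, even on planar graphs.

\vspace{3pt}\noi\textbf{Challenges and Contributions:} There are three obstacles. \textbf{(a)} Approximation schemes for planar graphs often alter the optimal solution until it has a simple form, and this changes $\|\x-\bbb b\|_0$. We alter only the objective. We compute surrogate graphs that approximate $\TV_G$ on all signals at once (Theorem \ref{thm:list}). \textbf{(b)} Dynamic programming is exponential in the treewidth, so the surrogates must have treewidth $O(\log n)$. Earlier constructions with distortion $1+\eps$ have at least two more logarithmic factors. We remove them with a separator theorem that involves edge weights and edge lengths together (Theorem \ref{thm:sep}). This also gives a metric embedding with optimal dependence on $n$ (Corollary \ref{cor:embed}). \textbf{(c)} Earlier guarantees on these graphs either violate the constraint or lose a logarithmic factor. We find a feasible solution of Eq (\ref{eq:main}) within a factor $1+\eps$ of the global minimum. The expected running time is $n^{O(\eps^{-1}\log q)}$ times a polynomial in the input length (Theorem \ref{thm:main}).

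\vspace{3pt}\noi\textbf{Organization and Notations:} Section \ref{sect:related} reviews earlier work. Sections \ref{sect:route} and \ref{sect:rew} develop the two parts of the algorithm. Section \ref{sect:disc} discusses the treewidth bound, Section \ref{sect:app} gives applications, and Section \ref{sect:conc} concludes. All input numbers are rational and $0<\eps\le1$. The constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $h$. Our algorithms are randomized, but only their running time is uncertain: the stated guarantees always hold.

A \emph{tree decomposition} of a graph is a tree whose nodes carry vertex sets, called bags. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. Its width is the largest bag size minus one. We use two standard facts: every clique lies in a bag, and the bags that meet a connected set form a subtree. In a rooted forest, a \emph{root path} joins a vertex to the root of its tree.

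\begin{table}[t]
\centering\small
\caption{Polynomial time guarantees for minimum bisection, a special case of Eq (\ref{eq:main}).}\label{tab}
\vspace{3pt}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Graphs & Constraint & Ratio\\\hline
\citet{papadimitriou1996} & unweighted grids without holes & exact & $1$\\\hline
\citet{feige2002} & minor-free & exact & $O(\log n)$\\\hline
\citet{racke2008} & all & exact & $O(\log n)$\\\hline
\citet{fox2015} & planar & off by $\eps n$ & $1+\eps$\\\hline
This paper & minor-free & exact & $1+\eps$\\\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sect:related}

Four lines of work bear on Eq (\ref{eq:main}): \textbf{(i)} local methods, \textbf{(ii)} methods for the regularized problem, \textbf{(iii)} graph partitioning methods, and \textbf{(iv)} embedding methods. Table \ref{tab} compares the guarantees for bisection.

\textbf{Local methods.} \textbf{(a)} \citet{yuan2016,yuan2019} express the $\ell_0$ term by equilibrium constraints and apply alternating minimization. \textbf{(b)} \citet{yang2025} treat integer total variation problems with a budget by augmentation. \textbf{(c)} For smooth objectives, thresholding has global guarantees when the sparsity may grow by a factor proportional to a condition number \citep{axiotis2021}.

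\textbf{Methods for the regularized problem.} Moving the $\ell_0$ term into the objective gives a metric labeling problem. \textbf{(a)} For scalar total variation it is solved by a minimum cut \citep{ishikawa2003}. \textbf{(b)} For the uniform metric it has a $2$-approximation \citep{boykov2001,kleinberg2002}. \textbf{(c)} Without the metric assumption, planar problems with three labels are hard to approximate even within very large factors \citep{li2016}. Tuning a multiplier does not solve the constrained problem. In the case of bisection, a constant signal is optimal for every multiplier.

\textbf{Graph partitioning methods.} \textbf{(a)} \citet{feige2002} obtained the ratio $O(\log n)$ for bisection in minor-free graphs, and \citet{racke2008} obtained it in all graphs. \textbf{(b)} The closest algorithmic result is the planar scheme of \citet{fox2015}. Its cut costs at most $1+\eps$ times the best bisection, but its two sides are only approximately equal.

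\textbf{Embedding methods.} \textbf{(a)} \citet{cohen2023} embedded minor-free metrics of polynomial aspect ratio into random graphs of polylogarithmic treewidth with expected distortion $1+\eps$. For planar graphs, \citet{chang2025} reduced the treewidth to $O(\eps^{-1}\log^3n)$. The lower bound is $\Omega(\log n)$ \citep{carroll2004}. \textbf{(b)} \citet{racke2008} showed how to turn embeddings that preserve distances into embeddings that preserve cuts, and \citet{andersen2009} stated this principle in general. Section \ref{sect:rew} is an instance of their argument. Combined with the earlier embeddings, it leads to quasi-polynomial running times. Our main new ingredient is the construction of Section \ref{sect:route}.

\section{Hub Routing Method}\label{sect:route}

In this section $G$ is connected and $K_h$-minor-free, and parallel edges are allowed. We are given a metric $d$ on $V$, and an edge $uv$ has \emph{length} $d(u,v)$. This metric is unrelated to the labels and will be chosen in Section \ref{sect:rew}. The \emph{area} of an edge is its weight times its length, and $\Ar(G)$ is the total area.

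\subsection{Routing Reformulation}

A \emph{routing} assigns to every edge $uv$ a sequence of vertices $u=p_0,p_1,\dots,p_l=v$, called its route. The pairs $p_{i-1}p_i$ are \emph{hops} and need not be edges of $G$. Hops with equal ends are ignored. The \emph{surrogate} $H$ is the graph on $V$ formed by all hops. Each use of a hop by the route of $uv$ adds $w_{uv}$ to the weight of that hop. Thus $\Ar(H)$ is the weighted sum of the lengths of the routes.

\begin{lemma}\label{lem:sandwich}
For every hop, fix a path in $G$ between its ends. Let $\ell_e$ be the total weight of the hops whose paths use $e$. Then, for every map $\x$ from $V$ to a metric space,
\[
\TV_G(\x)\le\TV_H(\x)\le\sum_{uv\in E}\ell_{uv}\dist(\x_u,\x_v).
\]
\end{lemma}
\begin{proof}
Apply the triangle inequality along each route for the first bound, and along each fixed path for the second.
\end{proof}

We seek a surrogate of small treewidth with $\Ar(H)\le(1+\eps)\Ar(G)$. We will send the edges that cross a separator through a few vertices, called hubs. They play the role of the portals of \citet{arora1998}.

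A \emph{measure} $\nu$ gives a nonnegative value to each vertex and each edge. A vertex set $K$ is \emph{light} if its vertices and the edges with an end in $K$ together carry at most half of the total measure. Otherwise it is \emph{heavy}. For any vertex set $W$, at most one component of $G-W$ is heavy, since no vertex or edge is counted for two components.

\begin{definition}\label{def:sep}
A \emph{$(c,T)$-hub separator} for $\nu$ consists of a vertex set $W$, a set $Z$ of hubs, and disjoint connected vertex sets $U_z\ni z$ $(z\in Z)$ in $G-W$, called cells. With $Y\triangleq\bigcup_zU_z$, we require:
\begin{itemize}
\item[(H1)] $|W|\le c$ and $|Z|\le cT$.
\item[(H2)] Every component of $G-W-Y$ is light.
\item[(H3)] The edges with both ends in the same cell have total area at most $c\Ar(G)/T$.
\item[(H4)] $\displaystyle\sum_{z\in Z}~\sum_{uv\in E:~u\in U_z,~v\notin U_z\cup W}w_{uv}\,d(u,z)\le c\Ar(G)/T$.
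\end{itemize}
\end{definition}

\subsection{Proposed Optimization Framework}

Theorem \ref{thm:sep} below provides an integer $c$ for which hub separators exist for all $T\ge1$. We fix
\begin{equation}\label{eq:param}
D=2\lceil\log_{3/2}(2n^3/\eps)\rceil,\qquad T=\lceil10cD/\eps\rceil,\qquad s=cT,
\end{equation}
where $n$ refers to the input graph. Algorithm \ref{alg:route} is recursive. Its arguments are a graph, a set $B$ of boundary vertices, and a depth $j$. The first call has $B=\emptyset$ and $j=0$.

\begin{algorithm}[!ht]
\caption{ROUTE$(G,B,j)$: Routing through Hub Separators}\label{alg:route}
\raggedright
(S.0) If $G$ has no edge, stop. If $j=D$, route every edge along a minimum length spanning tree and stop.

(S.1) If $|B|\le3s$, let $\nu$ be the area on the edges (an \emph{area step}). Otherwise let $\nu$ be the counting measure on $B$ (a \emph{boundary step}). Compute a $(c,T)$-hub separator for $\nu$.

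(S.2) Route every edge with an end in $W$ by a single hop. Route every edge $uv$ with $u\in U_z$, $v\in U_{z'}$ and $z\ne z'$ as $u,z,z',v$.

(S.3) For each component $K$ of $G-W-Y$, start with $G_K=G[K]$. For every edge $uv$ with $u\in U_z$ and $v\in K$, fix the hop $uz$ and add to $G_K$ an edge $zv$ of weight $w_{uv}$. The route of this new edge will complete the route of $uv$. Call ROUTE$(G_K,(B\cap K)\cup(Z\cap V(G_K)),j+1)$.

(S.4) For each hub $z$, call ROUTE$(G[U_z],B\cap U_z,j+1)$.
\end{algorithm}

The following properties will be used in the analysis. We write $\Ar=\Ar(G)$ for the area of the current call.

\vspace{2pt}\noi\textbf{(a) Minor property.} Each $G_K$ arises from $G$ by contracting cells and taking a subgraph. So every call receives a connected $K_h$-minor-free graph on a subset of $V$. Each edge is passed to at most one child call.

\vspace{2pt}\noi\textbf{(b) Bounded boundary.} Every call has $|B|\le4s$. Indeed, the boundary of $G_K$ has at most $3s+s$ vertices after an area step. By (H2), it has at most $2s+s$ vertices after a boundary step. The boundary of a cell is a subset of $B$.

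\vspace{2pt}\noi\textbf{(c) Small detours.} Sending an edge from its end $u$ through the hub $z$ adds at most $2d(u,z)$ to its length. By (H4), the hops fixed in (S.2) and (S.3) and the graphs of all child calls have total area at most $(1+2c/T)\Ar$.

\vspace{2pt}\noi\textbf{(d) Shrinking area.} Note that $c/T\le0.1$. A cell has area at most $0.1\Ar$ by (H3). The area of $G_K$ exceeds that of the edges with an end in $K$ by at most $0.1\Ar$, by (H4). It is therefore at most $0.6\Ar$ after an area step and at most $1.1\Ar$ after a boundary step. In the latter case its boundary has at most $3s$ vertices, so the next step is an area step. Hence any two consecutive levels multiply the area of a call by at most $0.66<2/3$.

\subsection{Theoretical Analysis}

We use two published results. The first is needed only for nonplanar graphs.

A graph $J$ is \emph{$c_0$-nearly embedded} if $J=J_0\cup J_1\cup\dots\cup J_p$ with $p\le c_0$ and the following hold. The graph $J_0$ is embedded in a closed connected surface of Euler genus at most $c_0$. The graphs $J_1,\dots,J_p$, called vortices, are disjoint and correspond to disjoint closed discs in the surface. The disc of $J_i$ meets $J_0$ only in vertices $y_1,\dots,y_l$, which lie on its boundary in this order. We call them \emph{rim vertices}, and they are exactly the common vertices of $J_0$ and $J_i$. Finally, $J_i$ has a path decomposition with bags $X_1,\dots,X_l$ such that $y_j\in X_j$ and $|X_j|\le c_0$.

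In a tree decomposition, an \emph{adhesion set} is the intersection of two adjacent bags. The \emph{torso} of a bag is the subgraph it induces, with each of its adhesion sets made into a clique.

\begin{proposition}[\citealp{robertson2003,demaine2005,grohe2013}]\label{prop:rs}
There is a constant $c_0$ such that every $K_h$-minor-free graph has a tree decomposition with adhesion sets of size at most $c_0$, in which every torso is $c_0$-nearly embedded after the deletion of at most $c_0$ vertices. All these objects can be found in polynomial time.
\end{proposition}

\begin{proposition}[\citealp{klein1993,fakcharoenphol2003}]\label{prop:kpr}
There is a constant $\beta\ge1$ with the following property. Given a $K_h$-minor-free graph with positive edge lengths and $\Delta>0$, one can sample in polynomial time a partition of the vertices into connected clusters. Any two vertices of a cluster are at distance at most $\Delta$ in the whole graph, and an edge of length $a$ joins different clusters with probability at most $\beta a/\Delta$.
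\end{proposition}

\noi Connectivity of the clusters is no restriction, since splitting a cluster into its components cuts no further edge.

The first two lemmas give separators made of few root paths. For a single tree this idea goes back to \citet{lipton1979} and \citet{eppstein2000}. The square root bound for planar forests underlies the Voronoi separators of \citet{marx2015}. We handle vortices as in \citet{grohe2003}, and use a central torso as in \citet{abraham2006}.

\begin{lemma}\label{lem:surface}
Let $J$ be $c_0$-nearly embedded, and let $R$ be a rooted forest in $J$ with $r\ge1$ trees, not necessarily spanning. In polynomial time one can find a tree decomposition of $J$ such that, in each bag, the vertices of $R$ are covered by $O(\sqrt r)$ root paths of $R$.
\end{lemma}
\begin{proof}
(i) In each disc, add the path $y_1\cdots y_l$ and a central vertex adjacent to all its rim vertices. Add further vertices and edges to obtain a triangulation $J'$ of the surface that contains $J_0$. Parallel edges are allowed.

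We define a rooted spanning forest $R'$ of $J'$. The central vertices are roots, and the rim vertices are their children. Every other vertex of $R$ in $J_0$ keeps its parent, or remains a root. This is possible because all its edges in $J$ belong to $J_0$. The remaining vertices of $J'$ are attached one at a time as leaves. Then $R'$ has $r'\le r+c_0$ trees. A root path of $R'$ contains at most one rim vertex, and its vertices in $R$ lie on one root path of $R$.

(ii) Let $Q$ be the graph whose vertices are the triangles of $J'$ and whose edges are dual to the edges outside $R'$. A forest does not disconnect the surface, so $Q$ is connected. By Euler's formula, $|E(Q)|-|V(Q)|=r'+g-2$, where $g\le c_0$ is the Euler genus. Deleting leaves and suppressing vertices of degree two therefore leaves a graph of bounded genus with $O(r)$ vertices. That graph has a tree decomposition of width $O(\sqrt r)$, computable in polynomial time \citep{alon1990}. Undoing the reductions needs only extra bags of size at most three. So $Q$ has such a decomposition too.

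Replace every triangle in a bag by the root paths in $R'$ of its three corners. A vertex $v$ then appears in exactly the bags that met $Q_v$, the set of triangles with a corner in the subtree of $v$. The boundary of a thin neighbourhood of that subtree is a closed curve that visits exactly these triangles. It crosses no edge of $R'$, except that it crosses the parent edge of $v$ once if there is one. Hence $Q_v$ is connected in $Q$, and the bags containing $v$ form a subtree. Every edge of $J'$ lies in a triangle, so we have a tree decomposition of $J'$.

(iii) To each of these bags add $X_j$ for every rim vertex $y_j$ that it contained, and delete the vertices outside $J$. This covers the vortex edges. A vertex of a vortex belongs to $X_j$ for an interval of indices $j$. The corresponding rim vertices form a path in $J'$, so the bags containing that vertex form a subtree. Each bag has gained $O(\sqrt r)$ vertices. Those that lie in $R$ are covered by their own root paths.
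\end{proof}

\begin{lemma}\label{lem:paths}
Given $G$ and a measure $\nu$, one can find in polynomial time a set $W$ of at most $c_0$ vertices with the following property. Suppose that $G-W$ has a heavy component $G'$, and let $R$ be any rooted spanning forest of $G'$ with $r$ trees. Then one can find in polynomial time $O(\sqrt r)$ root paths of $R$ whose deletion from $G'$ leaves only light components.
\end{lemma}
\begin{proof}
Given a tree decomposition of $G$, place the measure of each vertex and edge on one node whose bag contains it. Call a node \emph{central} if each branch of the tree at that node carries at most half of the measure. Such a node exists. A connected set that avoids a central bag is light, because all bags that meet it lie in one branch.

Take the decomposition of Proposition \ref{prop:rs} and a central node $t$ with bag $X$. Let $W$ be the set whose deletion turns the torso of $X$ into a nearly embedded graph $J$. Since $G'$ is heavy, it meets $X$.

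Define a forest $R_X$ on $X\cap V(G')$: the parent of a vertex is its nearest proper ancestor in $R$ that lies in $X$. If a path has its ends in $X$ and a nonempty interior outside $X$, then its ends lie in one adhesion set. So $R_X$ is a forest in $J$. A tree of $R$ with its root in $X$ gives one tree of $R_X$. If the root is outside $X$, all the resulting roots lie in the adhesion set of the branch containing it. Thus $R_X$ has at most $c_0r$ trees.

Apply Lemma \ref{lem:surface} to $J$ and $R_X$, and add $W$ to every bag. Replace $t$ by this decomposition, attaching each former branch at $t$ to a new node whose bag contains its adhesion set. This is a tree decomposition of $G$. Move the measure that was on $t$ to suitable new nodes.

One of the new nodes is central. To find it, count the measure of each former branch at its point of attachment, and take a central node of the tree of new nodes. The former branches attached to that node each carry at most half of the measure, by the choice of $t$. The vertices of $G'$ in its bag are covered by $O(\sqrt r)$ root paths of $R_X$, and hence of $R$. After these paths are deleted, every component of $G'$ avoids a central bag and is light.
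\end{proof}

The next lemma divides a region into connected cells. The procedure is due to \citet{englert2014}. We include the analysis because we need a slightly different estimate from theirs.

\begin{lemma}\label{lem:cells}
Consider a $K_h$-minor-free graph with positive edge lengths and shortest path distance $\delta$. Let $Z$ be a vertex set that meets every component. One can sample in polynomial time a map $\zeta$ from the vertices to $Z$ that fixes $Z$ and has connected fibres, such that for every vertex $u$ and every edge $uv$ of length $a$,
\[
\E\,\delta(u,\zeta(u))\le c_1\,\delta(u,Z),\qquad
\E\big[\delta(u,\zeta(u))\,\bbb1_{\zeta(u)\ne\zeta(v)}\big]\le c_1a .
\]
\end{lemma}
\begin{proof}
At first only the vertices of $Z$ are assigned. We proceed in rounds $i=i_0,i_0+1,\dots$, where $2^{i_0}$ is below every edge length. In round $i$, draw an independent partition from Proposition \ref{prop:kpr} with $\Delta=2^i$. Consider a cluster that contains a previously assigned vertex. Each component of its unassigned part has a previously assigned neighbour in the cluster, and the whole component receives the value of one such neighbour. Once $2^i$ exceeds the total edge length, we use the partition into components, which finishes the process.

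The fibres remain connected. By induction, a vertex $u$ assigned in round $i$ satisfies
\begin{equation}\label{eq:round}
\delta(u,Z)\le\delta(u,\zeta(u))\le2^{i+1}.
\end{equation}
Both claims are trivial for $u\in Z$. Otherwise put $L=\delta(u,Z)$, and let $i_1$ be the least integer with $2^{i_1}\ge4\beta L$. Fix a shortest path from $u$ to $Z$. The vertex $u$ stays unassigned in a round only if that round cuts an edge of this path. In each round $i\ge i_1$, this has probability at most $1/4$. Even after conditioning on the partition of any one round, the probability that $u$ is assigned in round $j$ is therefore at most $\min(1,4^{i_1+1-j})$. So the expectation of $\delta(u,\zeta(u))$, with or without this conditioning, is at most
\begin{equation}\label{eq:cond}
\sum_{j\in\mathbb Z}2^{j+1}\min(1,4^{i_1+1-j})=12\cdot2^{i_1}\le96\beta L .
\end{equation}
This proves the first claim, and also the second when $L\le2a$.

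Now let $L>2a$, so that $\delta(v,Z)\ge L/2$. Let $i$ be the first round in which $u$ or $v$ is assigned. By Eq (\ref{eq:round}), $2^i\ge L/4$. If $u$ and $v$ share a cluster in that round, they receive the same value. Hence $\zeta(u)\ne\zeta(v)$ implies that $uv$ is cut in some round with $2^i\ge L/4$. By Eq (\ref{eq:cond}), the second expectation is at most
\[
\sum_{i:~2^i\ge L/4}\frac{\beta a}{2^i}\cdot96\beta L\le768\beta^2a .\qedhere
\]
\end{proof}

We now come to the main step. We choose a forest of $O(T^2)$ trees in which every root path can be thickened within area $O(\Ar(G)/T^2)$. The thickening narrows to a point at the hub, and this is what avoids a loss for each distance scale. Packing balls of equal mass is familiar from density nets \citep{chan2006}. Cutting at a scale proportional to the distance from a terminal is familiar from $0$-extension \citep{calinescu2005}.

\begin{theorem}\label{thm:sep}
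\textbf{Existence of Hub Separators.} There is an integer $c$ such that, for all $G$, $d$, $\nu$ and $T\ge1$, a $(c,T)$-hub separator can be found in expected polynomial time.
\end{theorem}
\begin{proof}
We may assume that $G$ has an edge. Take $W$ from Lemma \ref{lem:paths}. If $G-W$ has no heavy component, take $Z=\emptyset$. Otherwise we work in the heavy component $G'$, with shortest path distance $\delta$. For a vertex set $S$, let $\mu(S)$ be the area of the edges of $G'$ with an end in $S$. Put $\eta=\Ar(G)/T^2$.

(i) \emph{The forest.} Let $\rho(v)$ be the least radius for which the closed ball around $v$ has $\mu\ge\eta$ or is all of $G'$. By minimality,
\begin{equation}\label{eq:open}
\mu(\{u:\delta(v,u)<\rho(v)\})<\eta .
\end{equation}
Choose a maximal disjoint family among the closed balls $\{u:\delta(v,u)\le\rho(v)\}$, and let $P$ be its union. An edge has ends in at most two of these balls, so the family has at most $2T^2$ members. By maximality, $\delta(v,P)\le\rho(v)$ for every $v$.

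In each chosen ball, take a shortest path tree rooted at the centre. Attach the other vertices by a forest of shortest paths to $P$. Lemma \ref{lem:paths} gives $O(T)$ root paths whose deletion leaves only light components.

Consider one of these root paths, from $v$ to a centre $v'$, and let $z$ be its first vertex in $P$. Its part from $v$ to $z$ is a shortest path of length at most $\rho(v)$. Its part from $v'$ to $z$ is a shortest path of length at most $\rho(v')$. We call these two parts \emph{legs}, with \emph{origins} $v$ and $v'$ and common \emph{tip} $z$. Let $Z$ be the set of tips, so that (H1) holds. Let $N$ be the union of the open balls in Eq (\ref{eq:open}) around all origins. Then
\begin{equation}\label{eq:N}
\mu(N)=O(T\eta)=O(\Ar(G)/T).
\end{equation}

(ii) \emph{The thickening.} For a vertex $u$, define
\[
\varphi(u)=\min\frac{\delta(u,p)}{\delta(p,z)},
\]
where the minimum is over all legs, $z$ is the tip of the leg, and $p\ne z$ is a vertex on it. An empty minimum is $+\infty$. Let $t_u$ be the denominator in a fixed minimizing choice. Draw $\tau$ uniformly from $(0,1)$, and set
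\[
Y=Z\cup\{u:\varphi(u)\le\tau\}.
\]
The set $Y$ contains every leg, so (H2) holds.

Let $u\in Y\setminus Z$, with minimizing vertex $p$ on a leg from $o$ to $z$. Then
\[
\delta(o,u)\le\delta(o,p)+\delta(p,u)<\delta(o,p)+\delta(p,z)=\delta(o,z)\le\rho(o).
\]
Hence $Y\setminus Z\subseteq N$. Moreover, a shortest path from $u$ to $p$ stays in $Y$, and so does the leg. Writing $\delta_Y$ for the distance in $G[Y]$, we get $\delta_Y(u,Z)\le2t_u$. In particular, $Z$ meets every component of $G[Y]$.

For an edge $uv$ of $G'$ we have $\varphi(v)\le\varphi(u)+d(u,v)/t_u$. The event that $u\in Y\setminus Z$ and $v\notin Y$ requires $\varphi(u)\le\tau<\varphi(v)$. It therefore has probability at most $d(u,v)/t_u$, and it is impossible unless $u\in N$. Summing over both orientations of each edge gives
\begin{equation}\label{eq:rim}
\E\sum_{uv\in E(G'):~u\in Y,~v\notin Y}w_{uv}\,\delta_Y(u,Z)\le4\mu(N).
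\end{equation}

(iii) \emph{The cells.} Apply Lemma \ref{lem:cells} to $G[Y]$, and put $U_z=\zeta^{-1}(z)$. A cell contains only one hub. So every edge inside a cell has an end in $Y\setminus Z\subseteq N$, and Eq (\ref{eq:N}) gives (H3).

It remains to bound the sum in (H4), in which $d(u,z)\le\delta_Y(u,\zeta(u))$. The terms with $v\notin Y$ have expected sum at most $4c_1\mu(N)$, by the first bound of Lemma \ref{lem:cells} and Eq (\ref{eq:rim}). A term with $v\in Y$ vanishes unless $u\in Y\setminus Z\subseteq N$. By the second bound of Lemma \ref{lem:cells}, these terms have expected sum at most $2c_1\mu(N)$. With probability at least $1/2$, the whole sum is thus at most $12c_1\mu(N)$. We repeat (ii) and (iii) until this happens. Then (H4) follows from Eq (\ref{eq:N}).
\end{proof}

\begin{theorem}\label{thm:route}
\textbf{Routing in Logarithmic Treewidth.} Let $G$ be a connected weighted $K_h$-minor-free graph, and let $d$ be a metric on its vertices. In expected polynomial time one can find a routing whose surrogate satisfies $\Ar(H)\le(1+\eps)\Ar(G)$, together with a tree decomposition of $H$ of width $O(\eps^{-1}\log n)$.
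\end{theorem}
\begin{proof}
If $\eps<1/n$, take $H=G$ and a single bag. Otherwise merge parallel edges and run Algorithm \ref{alg:route}. Now $D=O(\log n)$. By property (a), at most $n^2$ calls at each depth have an edge. Each has at most $n$ children, so the number of calls is polynomial.

(i) \emph{Area.} Let $C_j$ be the area of the hops fixed at depths less than $j$, plus the areas of all calls at depth $j$. Property (c) and Eq (\ref{eq:param}) give
\[
C_D\le(1+2c/T)^D\Ar(G)\le e^{\eps/5}\Ar(G)\le(1+\eps/2)\Ar(G).
\]
In a minimum spanning tree, the path between the ends of an edge uses no longer edge. So (S.0) multiplies the area of a call by at most $n$. By property (d), the total increase at depth $D$ is at most $n\cdot n^2\cdot(2/3)^{D/2}\Ar(G)\le\eps\Ar(G)/2$.

(ii) \emph{Width.} We claim that the surrogate of a call at depth $j$ has a tree decomposition whose root bag contains $B$ and whose bags have size at most $5s+(c+1)(D-j)$. In case (S.0), decompose the spanning tree with bags of size at most two, and add $B$ to every bag. The claim follows from property (b).

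Otherwise, take the decompositions of the child calls. Add $W$ to all their bags. For the child $G[U_z]$, also add $z$ to all bags. Join their roots to a new root with bag $B\cup Z\cup W$. This bag has size at most $5s+c$, and every other bag has grown by at most $c+1$.

The new root covers the hops between hubs. The added vertices cover the hops with an end in $W$ and the hops $uz$ with $u\in U_z$. A vertex of $W$ lies in every bag. A hub lies in the new root and in the root of every child that contains it. Any other vertex belongs to exactly one child. If it also lies in the new root, then it is in $B$, and hence in the root of that child. So the bags containing each vertex form a subtree, and the claim holds. At $j=0$ the bound is $O(D/\eps)$.
\end{proof}

\section{Reweighting Method}\label{sect:rew}

Theorem \ref{thm:route} gives a good surrogate for one metric $d$. The distances that matter are $\dist(\x^*_u,\x^*_v)$ for an optimal signal $\x^*$, and these are unknown. Following \citet{racke2008}, we compute a list of surrogates that serves all signals.

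\subsection{Surrogate Reformulation}

For a surrogate $H$, consider
\begin{equation}\label{eq:sur}
\min_{\x\in\La^V}~\sum_{v\in V}f_v(\x_v)+\TV_H(\x),\quad s.t.~\|\x-\bbb b\|_0\le k,
\end{equation}
with equality in the constraint if Eq (\ref{eq:main}) has equality. The feasible set is unchanged. By Lemma \ref{lem:sandwich}, the objective is an upper bound on $F$, and its excess is controlled by the ratios $\ell_e/w_e$. We will make the average of each ratio over the list at most $1+\eps$.

\subsection{Proposed Optimization Framework}

Algorithm \ref{alg:rew} lengthens the edges that earlier surrogates have used heavily. It is stated for connected $G$. Otherwise we run (S.0)--(S.3) on each component that has an edge, using the largest value of $M$ for all of them. We then take the unions of the corresponding surrogates before (S.4).

\begin{algorithm}[!ht]
\caption{An Approximation Scheme for Problem (\ref{eq:main})}\label{alg:rew}
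\raggedright
(S.0) Set $m=|E|$, $\gamma=\eps/8$, $\omega=4m/\gamma$, $M=\lceil\omega\ln(2m)/\gamma^2\rceil$, $\bbb\theta^1=\bbb1\in\mathbb R^E$ and $t=1$.

(S.1) Set $\bbb\pi^t=\bbb\theta^t/\|\bbb\theta^t\|_1+(\gamma/m)\bbb1$.

(S.2) Let $d$ be the shortest path metric of $G$ for the edge lengths $\bbb\pi^t_e/w_e$. Compute $H_t$ by Theorem \ref{thm:route} with accuracy $\gamma$. For every hop, fix a shortest path for these lengths. Set $\bbb\lambda^t_e=\ell_e/w_e$, with $\ell_e$ as in Lemma \ref{lem:sandwich}.

(S.3) Set $\bbb\theta^{t+1}_e=\bbb\theta^t_e(1+\gamma\bbb\lambda^t_e/\omega)$. If $t<M$, increase $t$ by one and return to (S.1).

(S.4) Solve Eq (\ref{eq:sur}) for each of $H_1,\dots,H_M$, and output the solution with the smallest value of $F$.
\end{algorithm}

\noi\textbf{(a) Independence of the data.} The list depends only on the weighted graph and on $\eps$. It can be reused for all labels, data terms and sparsity levels.

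\vspace{2pt}\noi\textbf{(b) $\x$-Subproblem.} Eq (\ref{eq:sur}) is solved exactly by the dynamic program in Appendix \ref{app:dp}. A bag has $q^{O(\eps^{-1}\log n)}=n^{O(\eps^{-1}\log q)}$ labelings.

\subsection{Theoretical Analysis}

We start with the usual estimate for multiplicative updates.

\begin{lemma}\label{lem:mw}
Let $\bbb\pi^t$ and $\bbb\theta^t$ be defined by (S.0), (S.1) and (S.3). Suppose that the vectors $\bbb\lambda^t\ge\bbb0$ satisfy
\begin{equation}\label{eq:oracle}
\langle\bbb\pi^t,\bbb\lambda^t\rangle\le(1+\gamma)\langle\bbb\pi^t,\bbb1\rangle\quad\text{for all }t.
\end{equation}
Then $\frac1M\sum_{t=1}^M\bbb\lambda^t_e\le1+\eps$ for every edge $e$.
\end{lemma}
\begin{proof}
The right side of Eq (\ref{eq:oracle}) equals $(1+\gamma)^2\le4$. Since $\bbb\pi^t_e\ge\gamma/m$, we have $\bbb\lambda^t_e\le\omega$. We also have $\|\bbb\theta^{t+1}\|_1\le\|\bbb\theta^t\|_1(1+\gamma(1+\gamma)^2/\omega)$. Using $(1+\gamma)^y\le1+\gamma y$ for $y\in[0,1]$, we obtain
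\[
\frac{\ln(1+\gamma)}{\omega}\sum_{t=1}^M\bbb\lambda^t_e\le\ln\bbb\theta^{M+1}_e\le\ln m+\frac{M\gamma(1+\gamma)^2}{\omega}.
\]
Now $\ln(1+\gamma)\ge\gamma/(1+\gamma)$ and $\omega\ln m\le\gamma^2M$. So the average is at most $(1+\gamma)(\gamma+(1+\gamma)^2)\le(1+\gamma)^4\le1+\eps$.
\end{proof}

\begin{theorem}\label{thm:list}
\textbf{Uniform Approximation of Total Variation.} Let $G$ be a weighted $K_h$-minor-free graph. In expected time polynomial in the input length and $1/\eps$, one can compute weighted graphs $H_1,\dots,H_M$ on $V$, with tree decompositions of width $O(\eps^{-1}\log n)$, such that every map $\x$ from $V$ to any metric space satisfies
\[
\TV_G(\x)\le\min_t\TV_{H_t}(\x)\le\frac1M\sum_{t=1}^M\TV_{H_t}(\x)\le(1+\eps)\TV_G(\x).
\]
If $G$ has integer weights, so do the graphs $H_t$.
\end{theorem}
\begin{proof}
In (S.2), the path of each hop has length equal to the distance $d$ between its ends. Also, $d(u,v)\le\bbb\pi^t_{uv}/w_{uv}$ for every edge. Therefore
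\[
\langle\bbb\pi^t,\bbb\lambda^t\rangle=\sum_e\ell_e\frac{\bbb\pi^t_e}{w_e}=\Ar(H_t)\le(1+\gamma)\Ar(G)\le(1+\gamma)\langle\bbb\pi^t,\bbb1\rangle .
\]
By Lemma \ref{lem:mw}, the average of $\ell_e$ over the list is at most $(1+\eps)w_e$. Lemma \ref{lem:sandwich} now gives the inequalities. The weights of $H_t$ and the numbers $\ell_e$ are sums of polynomially many weights of $G$. This proves integrality. It also shows that all numbers in the $M$ iterations have polynomial length.
\end{proof}

\begin{theorem}\label{thm:main}
\textbf{Global Guarantee of Algorithm \ref{alg:rew}.} Consider Eq (\ref{eq:main}) on a $K_h$-minor-free graph, with either form of the constraint. Algorithm \ref{alg:rew} returns a feasible $\x$ such that
\[
F(\x)\le F(\x^*)+\eps\,\TV_G(\x^*)\le(1+\eps)F(\x^*)
\]
for every feasible $\x^*$. Its expected running time is $n^{O(\eps^{-1}\log q)}$ times a polynomial in the input length.
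\end{theorem}
\begin{proof}
By Theorem \ref{thm:list}, some $t$ has $\TV_{H_t}(\x^*)\le(1+\eps)\TV_G(\x^*)$. Let $\x^t$ be the computed solution of Eq (\ref{eq:sur}) for $H_t$. Then
\[
F(\x)\le F(\x^t)\le\sum_vf_v(\x^t_v)+\TV_{H_t}(\x^t)\le\sum_vf_v(\x^*_v)+\TV_{H_t}(\x^*)\le F(\x^*)+\eps\,\TV_G(\x^*).
\]
The running time follows from Theorem \ref{thm:list} and Lemma \ref{lem:dp}.
\end{proof}

\section{On Logarithmic Treewidth}\label{sect:disc}

\textbf{Where the logarithm comes from.} One hub separator uses $O(T)$ hubs and adds a fraction $O(1/T)$ to the area. There are $O(\log n)$ levels, so $T=O(\eps^{-1}\log n)$ suffices. The hubs do not accumulate over the levels. Because the cells are connected, the hubs are ordinary vertices of a minor, and later boundary steps separate them from one another. Only $O(1)$ vertices per level are added to all later bags.

\textbf{Metric embeddings.} Reweighting the edge weights instead of the lengths gives a second consequence of Theorem \ref{thm:route}.

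\begin{corollary}\label{cor:embed}
Let $d$ be the shortest path metric of a connected $K_h$-minor-free graph with positive edge lengths. In expected time polynomial in the input length and $1/\eps$, one can sample a graph $H$ on the same vertices, with edge lengths and with treewidth $O(\eps^{-1}\log n)$, such that $d_H\ge d$ and $\E\,d_H(u,v)\le(1+\eps)d(u,v)$ for all $u,v$.
\end{corollary}
\begin{proof}
Change (S.2) as follows. Apply Theorem \ref{thm:route} to the metric $d$ and the weights $w_{uv}=\bbb\pi^t_{uv}/d(u,v)$, with accuracy $\gamma$. Let $\bbb\lambda^t_{uv}$ be the length of the route of $uv$ divided by $d(u,v)$. Then Eq (\ref{eq:oracle}) is the inequality $\Ar(H_t)\le(1+\gamma)\Ar(G)$. Choose $H$ uniformly from the list, and give each hop its length in $d$. Clearly $d_H\ge d$. Lemma \ref{lem:mw} proves the upper bound for adjacent $u,v$. Summing along a shortest path proves it for all pairs.
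\end{proof}

Any such embedding of planar metrics with constant expected distortion needs treewidth $\Omega(\log n)$ in the worst case \citep{carroll2004}. For fixed $\eps$, Corollary \ref{cor:embed} therefore closes the gap left by \citet{cohen2023} and \citet{chang2025}. It needs no assumption on the aspect ratio.

\textbf{Limitations.} The scheme is polynomial for a fixed number of labels and quasi-polynomial when $q$ is part of the input. The exponent is large, and we make no claim of practical efficiency. The proof uses that the regularizer is a sum of metric terms over edges. It does not cover isotropic total variation or higher order differences.

\section{Applications}\label{sect:app}

In all three applications the graph is $K_h$-minor-free, and running times are in expectation.

\subsection{Impulse Noise Removal}

Given a corrupted image $\bbb b\in\mathbb R^V$, the weighted anisotropic form of the model of \citet{yuan2016} is
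\begin{equation}\label{eq:l0tv}
\min_{\x\in\mathbb R^V}~\sum_{uv\in E}w_{uv}|\x_u-\x_v|,\quad s.t.~\|\x-\bbb b\|_0\le k .
\end{equation}

\begin{corollary}
For images $\bbb b$ with a fixed number of grey levels, Eq (\ref{eq:l0tv}) has a polynomial time approximation scheme that changes at most $k$ pixels.
\end{corollary}
\begin{proof}
Let $\La$ be the set of values of $\bbb b$. Clipping a feasible $\x$ to $[\min\La,\max\La]$ keeps it feasible and does not increase the objective. In each gap between consecutive values of $\La$, draw one uniform threshold, and round the entries in that gap down or up accordingly. This rounding is monotone and preserves the expectation of every entry. So it preserves the expectation of each $|\x_u-\x_v|$. It also fixes the entries that lie in $\La$, and hence preserves feasibility. The minimum is thus attained in $\La^V$, and Theorem \ref{thm:main} applies.
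\end{proof}

\subsection{MRF Optimization and Minimum Bisection}

Take $\La=\{0,1\}$, $\bbb b=\bbb0$ and the equality constraint. Then Eq (\ref{eq:main}) asks for the best binary segmentation with exactly $k$ foreground vertices. Theorem \ref{thm:main} gives an approximation scheme for arbitrary nonnegative unary terms. With $f_v=0$ we obtain the following.

\begin{corollary}
Given $k$, one can find a set of exactly $k$ vertices whose cut weight is at most $1+\eps$ times the minimum over all such sets. The time is $n^{O(1/\eps)}$ times a polynomial in the input length. In particular, minimum bisection has a polynomial time approximation scheme on edge-weighted planar graphs, and on every proper minor-closed class.
\end{corollary}

\subsection{Piecewise Constant Regression}

Let $\bbb A$ be the oriented edge-vertex incidence matrix of $G$, and let $\La$ be a fixed finite set of numbers. Consider
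\begin{equation}\label{eq:grad}
\min_{\x\in\La^V}~\sum_vf_v(\x_v),\quad s.t.~\|\bbb{Ax}\|_0\le k ,
\end{equation}
where now $0\le k\le|E|$.

\begin{corollary}
For fixed $\eps$, one can find in polynomial time a signal with $\|\bbb{Ax}\|_0\le(1+\eps)k$ whose objective value is at most the minimum of Eq (\ref{eq:grad}).
\end{corollary}
\begin{proof}
With unit weights and the uniform metric on $\La$, we have $\TV_G(\x)=\|\bbb{Ax}\|_0$. The surrogates of Theorem \ref{thm:list} have integer weights. For each $t$, use Lemma \ref{lem:dp} to minimize the objective subject to $\TV_{H_t}(\x)\le(1+\eps)k$. Every resulting signal has $\|\bbb{Ax}\|_0\le(1+\eps)k$, and an optimal solution of Eq (\ref{eq:grad}) is feasible for some $t$.
\end{proof}

\section{Conclusions}\label{sect:conc}

On graphs that exclude a fixed minor, total variation can be approximated within $1+\eps$ by surrogates of logarithmic treewidth. The surrogates do not depend on the data or on the constraint, so a sparsity constraint can be enforced exactly at no further loss. For a fixed number of labels, this gives approximation schemes for constrained impulse noise removal, segmentation with a prescribed area, and minimum bisection. We leave open whether the exact constraint can be kept in polynomial time when the number of labels is unbounded.

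\appendix
\section{Dynamic Programming with a Counting Constraint}\label{app:dp}

We record the standard dynamic program used in (S.4) of Algorithm \ref{alg:rew}.

\begin{lemma}\label{lem:dp}
Let $H$ be given with a tree decomposition whose bags have size at most $\kappa$. Let $\Phi$ and $\Psi$ be functions on $\La^V$, each a sum of terms that depend on one vertex or one edge of $H$. Assume that the terms of $\Psi$ take nonnegative integer values. Then $\Phi$ can be minimized subject to $\Psi=j$, for all $j\in\{0,\dots,K\}$, in time $q^{O(\kappa)}$ times a polynomial in $K$ and the input length.
\end{lemma}
\begin{proof}
Root the decomposition, and assign each term to one node whose bag contains its variables. For a node $t$, let $\Phi_t$ and $\Psi_t$ be the sums of the terms assigned to its subtree. For a labeling $\sigma$ of its bag, let $P_t(\sigma,j)$ be the minimum of $\Phi_t$ over the labelings that extend $\sigma$ and have $\Psi_t=j$.

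Once $\sigma$ is fixed, the subtrees of different children share no free variable. For each child and each count, minimize the table of the child over the labelings consistent with $\sigma$. Combine the children by $(\min,+)$ convolution in the count, and then add the terms assigned to $t$. This gives $P_t(\sigma,\cdot)$. Counts above $K$ can be discarded because the terms of $\Psi$ are nonnegative. The root table gives the optimal values, and backtracking gives the minimizers.
\end{proof}

\end{document}
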